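# Secure Estimation with Public Feedback: Exact Limits for Uncertain Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable scalar system is to be estimated over an uncertain wiretap channel so that the estimator's error stays bounded while the eavesdropper's uncertainty diverges. We determine how far the results of Wiese et al. on this problem can be improved by public feedback and by a finite shared key. We treat all memoryless channels with finite alphabets whose two disturbances are unrelated given the input. With public feedback, the zero-error secrecy capacity is either zero or Shannon's zero-error feedback capacity, and a polynomial-time test on single letters decides which. If the feedback capacity exceeds the logarithm of the system coefficient, the same test decides whether secure estimation is possible. Under this rate condition, a second test decides whether feedback together with a finite key can make the volume of the eavesdropper's uncertainty diverge. If it can, then $O(\log\sigma)$ key bits, shared once, give exponential growth, where $\sigma$ bounds the alphabet sizes of the estimator's channel. A lower bound shows that this order is optimal in the worst case. If it cannot, then $k$ key bits guarantee a volume of at most $2^k$ times the estimator's error bound.

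## I. Introduction

A sensor that reports to a remote estimator often hears something in return, such as an acknowledgment. An adversary who listens to the forward link must be expected to hear the return link too. For stochastic channels, such public messages can nevertheless create secrecy [6], [7]. This paper asks what they can do when the disturbances carry no probabilities and every guarantee must hold for every disturbance sequence.

The setting is that of Wiese, Oechtering, Johansson, Papadimitratos, Sandberg and Skoglund [1]; see also [2]. They require a bounded estimation error. They call a scheme *d-secure* or *v-secure* if, respectively, the diameter or the volume of the eavesdropper's uncertainty set diverges. Without feedback, they prove that the zero-error secrecy capacity is either zero or the zero-error capacity of the estimator's channel. They also prove that secure estimation is possible if it exceeds $\log\lambda$, where $\lambda$ is the system coefficient. Their positivity test, their explicit capacity formula and their converse require the estimator's channel to be injective.

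*Contributions:* With public feedback, we obtain a test, a formula and a converse for every finite channel whose two disturbances are unrelated given the input. We define two kinds of subsets of the input alphabet, *strong cores* and *weak cores*. Both can be found in polynomial time. If the zero-error feedback capacity exceeds $\log\lambda$, there are exactly three cases.

| The channel has | Key needed for v-security with public feedback |
|---|---|
| a strong core | none |
| a weak core but no strong core | at least one and at most $24\log\sigma+47$ bits |
| no weak core | no finite key suffices |

Here $\sigma$ is the size of the larger alphabet of the estimator's channel. In the second case, $\log\sigma-O(1)$ bits can be necessary for fixed $\lambda$. The impossibility results allow unlimited feedback, whereas the constructions work at any positive feedback rate.

As in [1], security means that the eavesdropper cannot exclude alternatives, and no probabilistic secrecy is claimed. We do not address the general positivity question without feedback, or the boundary case in which the feedback capacity equals $\log\lambda$.

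*Related work:* Uncertain channels are due to Nair [3]. Shannon [4] found the zero-error feedback capacity, and Elias [5] related it to list decoding. Maurer [6] and Ahlswede and Csiszár [7] developed key agreement by public discussion. From that theory we take the idea of letting the receiver publish a hash of its output. Its guarantees hold with high probability and its capacities are unchanged by a finite key, so it has no counterpart to our second case.

Resolving a short list interactively is a technique of Orlitsky [8]. Spending a key on reconciliation and then replenishing it is familiar from quantum key distribution. Fischer and Wright [9] study error-free key agreement from card deals. Short keys matter for arbitrarily varying wiretap channels [10] and for distortion-based secrecy [11]. Acknowledgments are used for secure estimation over random packet-dropping links in [12]. To our knowledge, the criteria and the key-length bounds below are new.

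*Notation:* Logarithms have base 2, $[K]=\{1,\dots,K\}$, and $\sharp$ denotes cardinality. We write $a(0:t)$ for $(a(0),\dots,a(t))$. Diameters of sets of paths refer to the maximum norm, and $\operatorname{vol}$ is outer Lebesgue measure.

*Outline:* Section II states the channel results and Section III the estimation results. Section IV analyzes a quantizer, which Section V uses to prove the estimation results. Section VI discusses bounded additive noise, and Section VII concludes. The appendices contain the proofs for Sections II and IV.

## II. Uncertain Wiretap Channels with Public Feedback

### 1) Channels and Protocols

Let $\mathcal A,\mathcal B,\mathcal C$ be finite sets and put $\sigma=\max\{\sharp\mathcal A,\sharp\mathcal B\}$. An *uncertain wiretap channel* assigns nonempty sets $\mathbf T_B(a)\subseteq\mathcal B$ and $\mathbf T_C(a)\subseteq\mathcal C$ to each input $a\in\mathcal A$. The estimator receives an element of the first set and the eavesdropper an element of the second. Throughout, the disturbances are *unrelated given the input*: every pair in $\mathbf T_B(a)\times\mathbf T_C(a)$ can occur, whatever happened before. For a word $\mathbf a$, the sets $\mathbf T_B(\mathbf a)$ and $\mathbf T_C(\mathbf a)$ are the corresponding Cartesian products.

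The encoder observes a *source value*, which will be a message or a system path. In a *protocol with $K$ keys*, encoder and estimator share a key $k\in[K]$. The protocol is *keyless* if $K=1$. Each party also holds a private seed from an arbitrary nonempty set. All combinations of source value, key and seeds are possible. At time $t=0,1,\dots$:

1. The encoder sends $a(t)$, a function of the source value, the key, its seed and the past feedback $u(0:t-1)$.
2. The channel produces some $b(t)\in\mathbf T_B(a(t))$ and $c(t)\in\mathbf T_C(a(t))$.
3. The estimator publishes $u(t)$, a function of the key, its seed and $b(0:t)$.

The seeds model the uncertain encoders of [1]. When we let a party choose *any* element of a set, every sequence of permitted choices is realized by some seed.

The feedback alphabet is unrestricted. Feedback is *$L$-sparse* if $u(t)$ is one bit when $L$ divides $t$ and is empty otherwise.

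A *run* consists of a source value, a key, the seeds and admissible channel outputs. The *estimator's view* at time $t$ consists of the key, its seed and $b(0:t)$. The *eavesdropper's view* is $(c(0:t),u(0:t))$. Only views that occur in some run are considered. The *uncertainty set* of a view is the set of source values of the runs that produce it.

### 2) Strong and Weak Cores

Write $\mathbf T_C^{-1}(c)=\{a:c\in\mathbf T_C(a)\}$, and define $\mathbf T_B^{-1}(b)$ likewise. The *traces* of $\mathcal D\subseteq\mathcal A$ are the nonempty sets of the form $\mathcal D\cap\mathbf T_C^{-1}(c)$.

**Definition 1.** A nonempty set $\mathcal D\subseteq\mathcal A$ is

- a *strong core* if $\bigcap_{a\in\mathcal E}\mathbf T_B(a)=\varnothing$ for every trace $\mathcal E$ of $\mathcal D$;
- a *weak core* if every trace of $\mathcal D$ contains letters $a,a'$ with $\mathbf T_B(a)\ne\mathbf T_B(a')$.

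Every strong core is a weak core. To find a core of either kind, start with $\mathcal A$ and repeatedly delete a trace of the current set that violates the condition. Every nonempty subset of a violating trace also violates it, so no letter of a core is ever deleted. After at most $\sharp\mathcal A$ deletions, what remains is empty or is the largest core. This is the elimination procedure of [1, Appendix A] with a different deletion rule.

### 3) Capacity Results

Let $C_{0F}(\mathbf T_B)$ be the supremum of the rates of zero-error codes for $\mathbf T_B$ with complete output feedback. Shannon [4] proved that it is zero if every two inputs have a common output, and that otherwise

$$
C_{0F}(\mathbf T_B)=-\log\min_P\max_{b\in\mathcal B}P\bigl(\mathbf T_B^{-1}(b)\bigr), \tag{1}
$$

where $P$ ranges over the probability distributions on $\mathcal A$.

A *feedback wiretap code* is a keyless protocol of finite length $N$ for $M$ messages with two properties. Every final view of the estimator leaves exactly one possible message, and every final view of the eavesdropper leaves at least two. Let $C_{0F}(\mathbf T_B,\mathbf T_C)$ be the supremum of $(\log M)/N$ over these codes, or zero if there are none.

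**Theorem 1.** *We have*

$$
C_{0F}(\mathbf T_B,\mathbf T_C)=
\begin{cases}
C_{0F}(\mathbf T_B)&\text{if there is a strong core},\\
0&\text{otherwise.}
\end{cases}
$$

*For every $L\ge1$, the same value is obtained with $L$-sparse feedback.*

### 4) Limits on Eavesdropper Ignorance

Theorem 1 and the estimation results rest on three lemmas. The first contains the impossibility statements. Its last part concerns the *exclusion channel* with parameters $r\ge3$ and $q\ge2$, given by $\mathcal A=\mathcal B=[r]\times[q]$ and

$$
\mathbf T_B(i,v)=\{(j,v):j\ne i\},\qquad
\mathbf T_C(i,v)=\{(\{i,j\},v):j\ne i\}. \tag{2}
$$

Both receivers learn $v$. The estimator can exclude one value of $i$, whereas the eavesdropper can exclude all but two. The whole input alphabet is a weak core.

**Lemma 1.** *Consider a protocol with $K$ keys. Suppose that*

*(a) there is no strong core and $K=1$, or*

*(b) there is no weak core, or*

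*(c) the channel is (2) and $K\le r-2$.*

*Then at every time, some eavesdropper view has an uncertainty set that is covered by the uncertainty sets of at most $K$ estimator views.*

The constructions use the following object.

**Definition 2.** A *generator with $K$ keys* is a protocol of fixed length, without a source value, with two properties. In every run, both parties compute the same pair $(k^+,p)\in[K]\times\{0,1\}$. Moreover, every final eavesdropper view occurs together with each of the $2K$ values of $(k^+,p)$.

We call $k^+$ the *new key* and $p$ the *pad*. The runs that explain one eavesdropper view may start from different keys.

**Lemma 2.** *Let $C_{0F}(\mathbf T_B)>0$ and $L\ge1$.*

*(a) If there is a strong core, there is a keyless generator.*

*(b) If there is a weak core, there is a generator with $\log K\le24\log\sigma+47$.*

*Both use $L$-sparse feedback and fewer than $800L\sigma^4$ time steps.*

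The third lemma is a consequence of the list-decoding argument of [5].

**Lemma 3.** *Let $0<R<C_{0F}(\mathbf T_B)$ and $L\ge1$. For all large $N$ and all $M\le2^{NR}$, a keyless protocol with $L$-sparse feedback conveys one of $M$ messages without error in $N$ steps.*

Lemmas 1–3 and Theorem 1 are proved in Appendix A.

## III. Secure Estimation with Public Feedback

### A. The Model

The system is

$$
x(t+1)=\lambda x(t)+w(t),\qquad x(0)\in\mathcal I_0,\qquad |w(t)|\le\Omega/2, \tag{3}
$$

where $\lambda>1$, $\Omega\ge0$, and $\mathcal I_0$ is a compact interval with $|\mathcal I_0|+\Omega>0$. A *transmission scheme* is a protocol whose source value is the system path and in which $a(t)$ depends on that path only through $x(0:t)$.

**Definition 3.** A scheme is *$\kappa$-reliable* if, for every $t$ and every estimator view at time $t$, the possible paths $x(0:t)$ form a set of diameter at most $\kappa$. It is *reliable* if this holds for some $0<\kappa<\infty$.

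For an eavesdropper view $e$ at time $t$, let $\mathcal X_e$ be the set of possible paths $x(0:t)$. Put

$$
D(t)=\inf_e\operatorname{diam}\mathcal X_e,\qquad
V(t)=\inf_e\operatorname{vol}\{x(t):x(0:t)\in\mathcal X_e\}.
$$

**Definition 4.** A scheme is *d-secure* if $D(t)\to\infty$ and *v-secure* if $V(t)\to\infty$. It is *exponentially secure* if

$$
\liminf_{t\to\infty}\lambda^{-t}D(t)>0
\quad\text{and}\quad
\liminf_{t\to\infty}\frac{\log V(t)}t>0.
$$

Reliability, d-security and v-security are the notions of [1], evaluated at every time rather than once per block. Note that $V(t)\le D(t)$, and that $D(t)=O(\lambda^t)$ for every scheme.

Reliability requires $C_{0F}(\mathbf T_B)\ge\log\lambda$, by the usual counting argument. Indeed, for large $t$ there are at least a constant times $\lambda^t$ paths whose states at time $t$ are pairwise more than $\kappa$ apart. With key and seeds fixed, they are the messages of a zero-error feedback code of length $t+1$.

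### B. Results for Secure Estimation

**Theorem 2.** *Assume $C_{0F}(\mathbf T_B)>\log\lambda$.*

*(a) If there is a strong core, then for every $L\ge1$ there is a keyless, reliable and exponentially secure scheme with $L$-sparse feedback.*

*(b) Otherwise, every keyless $\kappa$-reliable scheme satisfies $D(t)\le\kappa$ for all $t$.*

With a key, d-security is no longer an obstacle, since hiding one bit of the state already produces two diverging paths. One would expect a key with $K$ values to multiply the volume by at most $K$. The next theorem identifies the channels on which a finite key can make it diverge.

**Theorem 3.** *Assume $C_{0F}(\mathbf T_B)>\log\lambda$.*

*(a) If there is a weak core, then for every $L\ge1$ there is a reliable and exponentially secure scheme with $L$-sparse feedback and $\log K\le24\log\sigma+47$.*

*(b) Otherwise, every $\kappa$-reliable scheme with $K$ keys satisfies $V(t)\le K\kappa$ for all $t$.*

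The key length in Theorem 3 depends neither on the system nor on the time horizon. Its dependence on the channel cannot be removed.

**Theorem 4.** *Let $q=\lfloor\lambda\rfloor+1$ and $r\ge3$. The channel (2) has $\sigma=qr$ and satisfies the hypotheses of Theorem 3(a). Every $\kappa$-reliable scheme for it with $K\le r-2$ keys satisfies $V(t)\le K\kappa$ for all $t$.*

For fixed $\lambda$, the worst-case key length among the channels covered by Theorem 3(a) is therefore $\Theta(\log\sigma)$.

For slowly diverging systems, the positive results take their strongest possible form.

**Corollary 1.** *If in addition $\log\lambda<1/(800L\sigma^4)$, the schemes in Theorems 2(a) and 3(a) can be chosen so that no eavesdropper view excludes any system path.*

These results are proved in Section V.

## IV. Quantizer Analysis

We use the quantizer of [1], applied every $N$ steps. Put

$$
\Lambda=\lambda^N,\qquad W=\Omega\,\frac{\Lambda-1}{\lambda-1},
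$$

and start with $\mathcal J_0=\mathcal I_0$. At time $jN$, divide $\mathcal J_j$ into $M$ closed intervals of equal length, numbered $0,\dots,M-1$ from left to right. Let $m(j)$ be the number of any one that contains $x(jN)$, and call this interval $\mathcal P(m(0:j))$. Then set

$$
\mathcal J_{j+1}=\Lambda\,\mathcal P(m(0:j))+[-W/2,W/2].
$$

The length $\ell_j$ of $\mathcal P(m(0:j))$ does not depend on the indices. It satisfies

$$
\ell_0=\frac{|\mathcal I_0|}M,\qquad \ell_{j+1}=\frac{\Lambda\ell_j+W}M. \tag{4}
$$

In particular, $\ell_1>0$. We will hide which half of $\mathcal J_j$ contains the state. The following lemma, proved in Appendix B, measures the effect.

**Lemma 4.** *Let $M>\Lambda$.*

*(a) The lengths $\ell_j$ are bounded. For every index sequence $m(0:j)$, every point of $\mathcal P(m(0:j))$ is the state $x(jN)$ of a path that can produce these indices.*

*(b) Suppose also that $\Lambda\ge4$, $M\le\Lambda+2$ and $M$ is even. Fix $m(0:j)$ with $j\ge1$. Consider the $2^j$ sequences obtained by adding either $0$ or $M/2$, modulo $M$, to each of $m(1),\dots,m(j)$. The union of their intervals has volume at least $(4/3)^j\ell_1$ and diameter at least $\Lambda^{j-1}\ell_1$.*

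## V. Secure Estimation – Proofs

### A. Proof of Theorems 2(a) and 3(a) and Corollary 1

*1) Definition of the Transmission Scheme:* Take the appropriate generator from Lemma 2, and let $N_0$ be its length. Fix $R$ with $\log\lambda<R<C_{0F}(\mathbf T_B)$. Choose $N$ so large that $\Lambda\ge4$, that $\Lambda+2\le2^{(N-N_0)R}$, and that Lemma 3 applies at length $N-N_0$. Let $M$ be the even integer in $(\Lambda,\Lambda+2]$.

Frame $j$ consists of the times $jN,\dots,(j+1)N-1$. In each frame, the parties first run the generator. They use the initial key if $j=0$ and the new key from frame $j-1$ otherwise. With the resulting pad $p(j)$, the encoder then sends

$$
y(j)=m(j)+p(j)\,M/2\pmod M \tag{5}
$$

by the protocol of Lemma 3.

*2) Reliability:* By the end of frame $j$, the estimator knows $y(j)$ and $p(j)$, and hence $m(j)$. It therefore knows $x(jN)$ to within $\ell_j$, which is bounded. At any time, each present or past state lies fewer than $2N$ steps after a state located in this way, or after $x(0)\in\mathcal I_0$. By (3), the scheme is reliable.

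*3) Security:* Fix a run and a time $t$ in frame $j\ge1$. Let $p'(0:j)$ be any sequence of bits. We claim that the generators in frames $0,\dots,j$ can produce these pads while showing the eavesdropper the same views as in the fixed run.

Choose the new key of frame $j$ arbitrarily. By Definition 2, some run of that generator has the required view, this new key and the pad $p'(j)$. Prescribe its starting key as the new key of frame $j-1$, and continue backwards. Every initial key is allowed, so these generator runs fit together. This proves the claim.

Now put $m'(i)=y(i)-p'(i)M/2\pmod M$. Combine the generator runs just found with any path that produces $m'(0:j)$. The values (5) are unchanged, so their transmission can proceed exactly as in the fixed run. This path is therefore possible for the eavesdropper at the end of frame $j$, and hence at time $t$.

We may take $w=0$ from time $jN$ on. Lemma 4 then gives

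$$
V(t)\ge(4/3)^{\lfloor t/N\rfloor}\ell_1,\qquad D(t)\ge\lambda^{t-2N}\ell_1.
$$

Thus the scheme is exponentially secure.

*4) Corollary 1:* Take $N=800L\sigma^4$ and $M=2$ instead. Then $N>N_0$ and $M>\Lambda$. The bit $y(j)$ is sent in one step, using two inputs with disjoint $\mathbf T_B$-outputs. Reliability follows as before. The security argument now reaches every index sequence, and hence every path. ∎

### B. Proof of Theorems 2(b), 3(b) and 4

In a $\kappa$-reliable scheme, each estimator view at time $t$ leaves a set of paths $x(0:t)$ of diameter at most $\kappa$. Their endpoints have volume at most $\kappa$. The three bounds thus follow from parts (a), (b) and (c) of Lemma 1, respectively. For Theorem 4, note also that (2) conveys $v$ without error, so $C_{0F}(\mathbf T_B)\ge\log q>\log\lambda$. ∎

## VI. Discussion: Feedback and Keys

If $\mathbf T_B$ is injective, both conditions in Definition 1 say that no trace is a singleton. This is the test behind [1, Theorem 2]. For injective channels, the positivity condition of [1] therefore remains necessary for v-security even with unlimited public feedback and any finite key. For noisy channels the situation is different.

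**Example 1 (bounded phase noise).** Let all alphabets be $\mathbb Z_q$, and let

$$
\mathbf T_B(a)=a+\{0,\dots,\beta\},\qquad \mathbf T_C(a)=a+\{0,\dots,\gamma\}.
$$

Assume that $\beta\ge1$, that $0\le\gamma<q$, and that $q$ is a multiple of $2(\beta+1)$ with $q/(\beta+1)>\lambda$. The zero-error capacity of $\mathbf T_B$ is $\log(q/(\beta+1))$, with or without feedback. Reliability and v-security can be achieved together under exactly the following conditions.

| Resources | Condition |
|---|---|
| no feedback and no key, as in [1] | $\gamma>2\beta$ |
| public feedback | $\gamma>\beta$ |
| public feedback and a finite key | $\gamma>0$ |

The last two rows follow from Theorems 2 and 3. The traces of $\mathbb Z_q$ are the arcs of $\gamma+1$ letters. Such an arc has a common $\mathbf T_B$-output exactly when $\gamma\le\beta$, and $\mathbf T_B$ is constant on it exactly when $\gamma=0$.

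For the first row, suppose $\gamma>2\beta$. Every such arc contains two consecutive multiples of $\beta+1$. Sending any multiple $i(\beta+1)$ and taking the parity of $i$ is then a keyless generator without feedback. The same letters carry the data, so the scheme of Section V needs no feedback.

If $\gamma\le2\beta$, take any run and let $c(s)=a(s)+\lfloor\gamma/2\rfloor$ for all $s\le t$. Every input word compatible with $c(0:t)$ shares a $\mathbf T_B$-output with $a(0:t)$. Without feedback or key, every possible path is thus within $\kappa$ of the true one. Hence $D(t)\le2\kappa$.

**Remark 1.** For $1\le\gamma\le\beta$, neither resource gives v-security alone. Feedback alone fails by Theorem 2. Without feedback, all input words compatible with $c(0:t)$ share one $\mathbf T_B$-output, so each key contributes volume at most $\kappa$. Together, the two resources give exponential security, although the eavesdropper's noise is no larger than the estimator's.

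**Remark 2.** The proofs of Lemma 1(a) and (b) do not use finiteness of the alphabets. Appending to each input a noiseless component that both receivers see creates no core, since every nonempty slice of such a core would be a core of the original channel. These impossibility results therefore survive the addition of an unlimited public forward link.

## VII. Conclusion

With public feedback, the zero-error secrecy capacity of a finite uncertain wiretap channel with unrelated disturbances is given by an elimination procedure and a linear program. Above the rate needed for reliability, two elimination procedures decide whether v-security needs no key, needs a finite key, or is impossible with any finite key. In the middle case, the worst-case key length is logarithmic in the alphabet size.

We have not determined the smallest key for an individual channel, or the best volume exponent outside the range of Corollary 1. Channels whose two disturbances constrain each other are also not covered.

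## Appendix A. Uncertain Wiretap Channels: Proofs

### 1) Proof of Lemma 1

We use an *exchange property*. Suppose that two runs have the same key and the same feedback up to time $t$. Suppose also that the estimator's outputs in the first are admissible for the inputs in the second. Then the source value of the second run belongs to the estimator's uncertainty set in the first.

To see this, combine the source value and encoder seed of the second run with the estimator seed and $\mathbf T_B$-outputs of the first. The estimator produces the same feedback, so the encoder produces the same inputs as in the second run. The combination is therefore a run.

*(a)* Fix an estimator seed. We construct $b(t),c(t),u(t)$ and nonempty sets $\mathcal W_t$ of pairs consisting of a source value and an encoder seed. Let $\mathcal W_{-1}$ contain all pairs.

Given $u(0:t-1)$, each pair in $\mathcal W_{t-1}$ determines an input at time $t$. Let $\mathcal D$ be the set of these inputs. It is not a strong core, so there are $b(t)$ and $c(t)$ with

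$$
\varnothing\ne\mathcal D\cap\mathbf T_C^{-1}(c(t))\subseteq\mathbf T_B^{-1}(b(t)).
$$

Let $\mathcal W_t$ consist of the pairs in $\mathcal W_{t-1}$ whose input lies in this trace. Let $u(t)$ be the estimator's response to $b(0:t)$.

Every pair in $\mathcal W_t$ occurs in a run with outputs $b(0:t)$ and $c(0:t)$ and feedback $u(0:t)$. Conversely, by induction, the pair of any run with eavesdropper view $(c(0:t),u(0:t))$ lies in $\mathcal W_t$. The uncertainty set of this view is thus contained in that of the constructed estimator view.

*(b)* We construct an eavesdropper view one step at a time. Let $\mathcal D$ be the set of inputs sent at time $s$ in all runs, with any key, that produce the view constructed so far. It is not a weak core. Choose $c(s)$ so that $\mathcal D\cap\mathbf T_C^{-1}(c(s))$ is nonempty and $\mathbf T_B$ is constant on it. Continue one of the runs whose input lies in this trace, with eavesdropper output $c(s)$, to obtain $u(s)$.

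All runs that produce the resulting view at time $t$ have the same sets $\mathbf T_B(a(0)),\dots,\mathbf T_B(a(t))$. By the exchange property, the source values of those with a given key lie in one estimator uncertainty set.

*(c)* Fix a run. Consider only runs with the same feedback $u(0:t)$ and the same second input components $v(0:t)$. We select runs $1,2,\dots$ with distinct keys. Let $i_\mu(s)$ and $j_\mu(s)$ be the first components of the input and of the estimator's output in run $\mu$. We maintain

$$
i_\mu(s)\notin\{j_1(s),\dots,j_\mu(s)\}\qquad\text{for all }s\le t. \tag{6}
$$

The fixed run can serve as run 1.

Suppose that $\mu$ runs have been selected. Since $\mu\le K\le r-2$, for each $s$ there is an $i'(s)\in[r]$ outside $\{i_\mu(s),j_1(s),\dots,j_\mu(s)\}$. Put

$$
c(s)=\bigl(\{i_\mu(s),i'(s)\},v(s)\bigr).
$$

The view $e=(c(0:t),u(0:t))$ occurs, because we can replace the eavesdropper's outputs in run $\mu$ by $c(0:t)$. In every run that produces $e$, the first input component at time $s$ avoids $j_1(s),\dots,j_\mu(s)$. The estimator outputs of all the selected runs are therefore admissible for its inputs.

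If every run that produces $e$ uses one of the selected keys, the exchange property gives the required cover. Otherwise, select a run that produces $e$ with a new key. Its first input components also avoid its own first output components, so (6) holds for $\mu+1$. The process stops at the latest when $\mu=K$. ∎

### 2) Input Words with Equally Many Outputs

Let $\mathcal D$ be a core of either kind and put $d=\sharp\mathcal D$, so that $2\le d\le\sigma$. Let $\mathcal S\subseteq\mathcal D^d$ consist of the words that contain each letter of $\mathcal D$ exactly once. They all have the same number of $\mathbf T_B$-outputs, namely

$$
H_0=\prod_{a\in\mathcal D}\sharp\mathbf T_B(a).
$$

For $z\in\mathcal C^d$, put $\mathcal S_z=\{s\in\mathcal S:z\in\mathbf T_C(s)\}$. The next lemma shows that restricting the inputs to $\mathcal S$ always leaves a whole trace undecided.

**Lemma 5.** *If $\mathcal S_z\ne\varnothing$, there is a position $i$ with $\{s_i:s\in\mathcal S_z\}=\mathcal D\cap\mathbf T_C^{-1}(z_i)$.*

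*Proof.* Fix $s\in\mathcal S_z$. Form a directed graph on $[d]$ with an arc $i\to i'$ whenever $z_i\in\mathbf T_C(s_{i'})$. Choose $i$ in a strongly connected component that no arc leaves.

Each letter of $\mathcal D\cap\mathbf T_C^{-1}(z_i)$ equals $s_{i'}$ for an arc $i\to i'$. If $i'\ne i$, this arc lies on a simple directed cycle. Give every position on the cycle the letter of its successor. The resulting word belongs to $\mathcal S_z$ and has $s_{i'}$ at position $i$. The reverse inclusion is immediate. ∎

We concatenate $n$ words of $\mathcal S$. Set

$$
n=100\sigma^2,\qquad Q=100\sigma^4,\qquad H=H_0^n,\qquad G=(1+1/\sigma)^n.
$$

Since $\sigma\ge2$, we have $1600\le Q\le2^{6\sigma}$, and hence

$$
G\ge2^{100\sigma}\ge Q^{16}. \tag{7}
$$

Eavesdropper letters with the same preimage may be identified, so we assume $\sharp\mathcal C\le2^\sigma$. Each of $\mathcal A^{dn},\mathcal B^{dn},\mathcal C^{dn}$ then has at most $2^Q$ elements, and $H\le2^Q$. For $\mathbf c\in\mathcal C^{dn}$, let

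$$
\mathcal U_{\mathbf c}=\{\mathbf a\in\mathcal S^n:\mathbf c\in\mathbf T_C(\mathbf a)\}.
$$

From now on, $\mathbf c$ ranges over the words for which this set is nonempty.

**Lemma 6.**

*(a) If $\mathcal D$ is a strong core, each $\mathcal U_{\mathbf c}$ has a nonempty subset $\mathcal R$ such that every $\mathbf b\in\mathcal B^{dn}$ is an output of at most $\sharp\mathcal R/G$ words of $\mathcal R$.*

*(b) If $\mathcal D$ is a weak core, the words of each $\mathcal U_{\mathbf c}$ together have at least $GH$ outputs under $\mathbf T_B$.*

*Proof.* The set $\mathcal U_{\mathbf c}$ is a product of $n$ sets $\mathcal S_z$. We treat one factor and then take products.

(a) For each letter of the trace in Lemma 5, select one word of $\mathcal S_z$ with that letter at position $i$. These are at most $\sigma$ words, and they have no common output. Each output is therefore compatible with a fraction of at most $1-1/\sigma\le(1+1/\sigma)^{-1}$ of them.

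(b) Lemma 5 gives $s,s'\in\mathcal S_z$ with $\mathbf T_B(s)\ne\mathbf T_B(s')$. Both sets have $H_0$ elements, so the second is not contained in the first. At some position, an output letter is thus possible for $s'$ but not for $s$. At least $H_0/\sigma$ outputs of $s'$ have that letter there. The union of the two sets has at least $(1+1/\sigma)H_0$ elements. ∎

### 3) Proof of Lemma 2

Since $C_{0F}(\mathbf T_B)>0$, two inputs have disjoint $\mathbf T_B$-outputs. The encoder can use them to *announce* one bit per step. It sends a fixed letter while waiting for feedback. Runs with the same announcements use the same inputs during these periods, so they can show the eavesdropper the same outputs there.

Both generators begin in the same way. The encoder sends any $\mathbf a\in\mathcal S^n$. The estimator receives $\mathbf b$ and publishes $u=h(\mathbf b)$, using $Q$ bits, where $h:\mathcal B^{dn}\to[H]$ is a fixed function. The encoder then knows that $\mathbf b$ belongs to the list

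$$
\mathcal L(\mathbf a,u)=\{\mathbf b'\in\mathbf T_B(\mathbf a):h(\mathbf b')=u\}.
$$

We show that suitable functions exist by choosing their values independently and uniformly. Once chosen, they are fixed and public. For such a random $h$,

$$
\Pr\{\sharp\mathcal L(\mathbf a,u)>3Q\}\le\binom H{3Q+1}H^{-3Q-1}\le\frac1{(3Q+1)!}\le2^{-3Q}.
$$

There are at most $2^{2Q}$ pairs $(\mathbf a,u)$. The following property therefore fails with probability at most $2^{-Q}$.

**(P1)** Every list has at most $3Q$ elements.

*(a) Strong core.* Choose independent random functions $g_\nu:\mathcal B^{dn}\to\{0,1\}$ for $\nu\in[2^{6Q}]$. We need two more properties.

**(P2)** On every nonempty list, some $g_\nu$ is constant.

**(P3)** For all $\mathbf c,u,\nu$ and $p\in\{0,1\}$, there are $\mathbf a'\in\mathcal U_{\mathbf c}$ and $\mathbf b'$ with $\mathcal L(\mathbf a',u)=\{\mathbf b'\}$ and $g_\nu(\mathbf b')=p$.

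For any $h$ satisfying (P1), a given list violates (P2) with probability at most $(1-2^{-3Q})^{2^{6Q}}\le2^{-3Q}$. So the probability that (P1) holds and (P2) fails is at most $2^{-Q}$.

For (P3) we use Finner's inequality [13]; see also [14]. Suppose that each of finitely many events $E_\alpha$ is determined by a subset of a finite family of independent random variables. If every variable belongs to at most $\Delta\ge1$ of these subsets, then

$$
\Pr\Bigl(\bigcap_\alpha E_\alpha\Bigr)\le\prod_\alpha\Pr(E_\alpha)^{1/\Delta}. \tag{8}
$$

Fix $\mathbf c,u,\nu,p$, and take $\mathcal R$ from Lemma 6(a). A given $\mathbf a'\in\mathcal R$ is a witness for (P3) with probability

$$
\tfrac12(1-1/H)^{H-1}\ge\frac1{2e}>\frac16,
$$

where the power is read as $1$ if $H=1$. This event depends only on the independent pairs $(h(\mathbf b'),g_\nu(\mathbf b'))$ with $\mathbf b'\in\mathbf T_B(\mathbf a')$. Each pair is involved in at most $\sharp\mathcal R/G$ of these events. By (8), applied to their complements, there is no witness with probability at most $(5/6)^G$. By (7), property (P3) fails with probability at most

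$$
2^{8Q+1}(5/6)^G\le2^{8Q+1-G/4}\le2^{-Q}.
$$

We can therefore fix functions that satisfy (P1)–(P3).

After receiving $u$, the encoder announces any $\nu$ for which $g_\nu$ is constant on $\mathcal L(\mathbf a,u)$. Both parties now know the pad $p=g_\nu(\mathbf b)$.

Suppose that $\mathbf c,u,\nu$ occur in a run. For either value of $p$, take $\mathbf a',\mathbf b'$ from (P3). Their list is a singleton, so $\nu$ is a permitted announcement. They give a run with the same $\mathbf c,u,\nu$ and with pad $p$. The protocol is thus a keyless generator. Its length is at most $dn+LQ+6Q<8LQ$, because $dn\le Q/2$.

*(b) Weak core.* Let $\mathbb F$ be a field with $2^f$ elements, where $5Q^3\le2^f<10Q^3$. The key is a pair $(k_1,k_2)\in\mathbb F^2$. Then

$$
K<100Q^6=10^{14}\sigma^{24}<2^{47}\sigma^{24},\qquad 2K\le Q^7.
$$

Choose a random function $g:\mathcal B^{dn}\to\mathbb F^2\times\{0,1\}$, independently of $h$. We need the following property.

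**(P4)** For all $\mathbf c,u$ and $(k^+,p)$, there are $\mathbf a'\in\mathcal U_{\mathbf c}$ and $\mathbf b'\in\mathbf T_B(\mathbf a')$ with $h(\mathbf b')=u$ and $g(\mathbf b')=(k^+,p)$.

By Lemma 6(b) and (7), it fails with probability at most

$$
2^{2Q}\cdot2K\Bigl(1-\frac1{2KH}\Bigr)^{GH}\le2^{2Q}Q^7e^{-Q^9}\le2^{-Q}.
$$

Fix $h$ and $g$ that satisfy (P1) and (P4).

Assign to the words $\mathbf b\in\mathcal B^{dn}$ distinct polynomials $\pi_{\mathbf b}$ over $\mathbb F$ of degree less than $Q$. A list contains fewer than $9Q^2/2$ pairs of words, and the polynomials of each pair agree at fewer than $Q$ points. For every list there is thus a point $\xi(\mathbf a,u)\in\mathbb F$ at which its polynomials take distinct values.

After receiving $u$, the encoder announces $\xi+k_1$, where $\xi=\xi(\mathbf a,u)$. The estimator recovers $\xi$ and publishes $\pi_{\mathbf b}(\xi)+k_2$. The encoder can now identify $\mathbf b$ in its list. Both parties compute $(k^+,p)=g(\mathbf b)$.

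Fix a run, with its $\mathbf c$ and $u$, and prescribe any $(k^+,p)$. Take $\mathbf a',\mathbf b'$ from (P4) and put $\xi'=\xi(\mathbf a',u)$. With the starting key

$$
k_1'=\xi+k_1-\xi',\qquad k_2'=\pi_{\mathbf b}(\xi)+k_2-\pi_{\mathbf b'}(\xi'),
$$

these words reproduce $\mathbf c$, $u$ and both later messages. They also yield the prescribed pair. The protocol is thus a generator. Its length is at most $dn+LQ+(L+1)f<8LQ$, because $f\le Q$. ∎

### 4) Proof of Lemma 3

Write $C=C_{0F}(\mathbf T_B)$. Choose $R'\in(R,C)$ and an integer $l$ with $l(C-R')>\log\sharp\mathcal B$. Put $N'=\lceil NR/R'\rceil$. Draw $M$ codewords of length $N'$, with independent letters from a minimizer in (1). The probability that some output word is compatible with $l$ of the messages is at most

$$
(\sharp\mathcal B)^{N'}M^l2^{-lN'C}<1.
$$

Fix a code for which this does not happen. After the codeword has been sent, the estimator has fewer than $l$ candidates. For each pair of them, it publishes a position at which their binary expansions differ. The encoder announces the bits of its message at these positions, which identifies the message. This takes $N'+O(\log N)\le N$ steps for large $N$. ∎

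### 5) Proof of Theorem 1

Fixing the seeds turns a feedback wiretap code into a zero-error feedback code. Hence $C_{0F}(\mathbf T_B,\mathbf T_C)\le C_{0F}(\mathbf T_B)$. If there is no strong core, Lemma 1(a) shows that every error-free keyless protocol has an eavesdropper view that leaves only one message. No feedback wiretap code exists in that case.

Suppose that there is a strong core and that $C_{0F}(\mathbf T_B)>0$. Run the generator of Lemma 2(a) once. For a message $m\in\{0,\dots,M-1\}$ with $M$ even, send $m+pM/2\pmod M$ by Lemma 3. The estimator recovers $m$, while both $m$ and $m+M/2\pmod M$ remain possible for the eavesdropper. The generator has fixed length, so the rate can be made arbitrarily close to $C_{0F}(\mathbf T_B)$. ∎

## Appendix B. Proofs from Quantizer Analysis

*Proof of Lemma 4.* (a) Boundedness follows from (4) and $\Lambda<M$. The interval $\mathcal J_{j+1}$ is exactly the set of states reachable in $N$ steps from $\mathcal P(m(0:j))$. The second claim follows by choosing predecessors backwards in time.

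(b) For $i\ge1$, equation (4) gives $\ell_i\ge W/M$. Since $2/3\le\Lambda/M<1$, it follows that

$$
\tfrac23\ell_i\le\ell_{i+1}\le2\ell_i. \tag{9}
$$

The left endpoint of $\mathcal P(m(0:j))$ equals $\sum_{i=0}^j\Lambda^{j-i}\ell_i\,m(i)$ plus a term that does not depend on the indices. Up to a common translation, the left endpoints of the $2^j$ intervals are therefore the subset sums of

$$
s_i=\frac M2\Lambda^{j-i}\ell_i,\qquad1\le i\le j.
$$

By (9) and $\Lambda\ge4$, we have $s_i\ge2s_{i+1}$ for $i<j$. Hence $s_i-\sum_{i'>i}s_{i'}\ge s_j\ge\ell_j$ for all $i$. The sums of two different subsets thus differ by at least $\ell_j$, so the intervals have disjoint interiors. By (9), their total volume is $2^j\ell_j\ge(4/3)^j\ell_1$. Two of the left endpoints differ by $s_1\ge\Lambda^{j-1}\ell_1$, which gives the diameter bound. ∎
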